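# A Short Proof of the Large Deviation Theorems for the Chi-square and Log-likelihood Ratio Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** All cumulants of Pearson's statistic are bounded, for an arbitrary multinomial distribution, by counting the independent cycles of a graph. This gives a short proof of Mirakhmedov's large deviation theorem for the chi-square statistic, with an error term and with no condition on the largest cell probability. The companion theorem for the log-likelihood ratio statistic is false with its printed normalization. A corrected version is proved, and the range in which the printed one holds is determined.

**MSC (2020):** 60F10, 62E20, 62G10.

**Key words and phrases.** Chi-square statistic, log-likelihood ratio statistic, multinomial distribution, cumulants, large deviations.

## 1. Introduction

Suppose that $n$ independent observations fall into $N$ cells with positive probabilities $p_1,\dots,p_N$, and let $\eta_m$ be the count in cell $m$. We are concerned with the normal approximation, in relative error, of the tails of

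$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-np_m)^2}{np_m}\qquad\text{and}\qquad \Lambda_N=2\sum_{m=1}^N\eta_m\ln\frac{\eta_m}{np_m}$$

when $N$ grows with $n$.

Earlier results are due to Kallenberg (1985) and, under Cramér's condition, to Ivchenko and Mirakhmedov (1995). Yu and Miao (2025) treat $\chi_N^2$ on the logarithmic scale by martingale methods. Our main subject is Theorem 2.1 of Mirakhmedov (2016). Its proof, developed further in Mirakhmedov (2020, 2022), represents the counts as conditioned Poisson variables. It estimates Fourier integrals for the moments, derives recurrences for Poisson moments, and compares the cumulants of the two models up to a finite order. It then appeals to a modified form of a lemma in Saulis and Statulevičius (1991).

For $\chi_N^2$ we need no comparison with a Poisson model. The formula of Leonov and Shiryaev (1959) writes each cumulant as a sum over graphs, and one use of Lyapunov's inequality bounds every term. The step from cumulants to tails is classical, but we include a short proof of it, so that no large deviation result is quoted.

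Diagram expansions are a standard way to bound cumulants; see Saulis and Statulevičius (1991, Ch. 5), Peccati and Taqqu (2011), and Schulte and Thäle (2023). Exact moments of $\chi_N^2$ of low order go back to Haldane (1937).

Section 2 states the results and Section 3 proves them. The general facts about cumulants and tails are in the Appendix. We write $c,C$ for positive constants that may change from line to line, $\Phi$ for the standard normal distribution function, $\mathcal C_k$ for the $k$th cumulant, and $\mathcal C$ for a joint cumulant. Limits are taken as $n\to\infty$.

## 2. Results

Put $p_{\min}=\min_m p_m$, $p_{\max}=\max_m p_m$ and $\lambda_n=n/N$.

**2.1. Chi-square statistic.** Define

$$\nabla_n=\max\Big(1,\frac1{np_{\min}}\Big),\quad \tilde\sigma_N^2=2N+\sum_{m=1}^N\frac1{np_m},\quad \sigma_N^2=\tilde\sigma_N^2-\frac{N^2}{n},\quad \Delta_n=\frac{\sigma_N^3}{\tilde\sigma_N^2\nabla_n}.$$

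Since $\sum_m p_m^{-1}\ge N^2$ and $p_{\min}\le 1/N$,

$$2N\le\sigma_N^2\le\tilde\sigma_N^2\le3N\nabla_n,\qquad N/n\le\nabla_n,\qquad \Delta_n\le\sigma_N/\nabla_n. \tag{2.1}$$

**Theorem 2.1.** There is an absolute constant $c>0$ such that, whenever $x\ge0$ and $1+x\le c\Delta_n^{1/3}$,

$$P\{\chi_N^2>N+x\sigma_N\}=(1-\Phi(x))\Big(1+O\Big(\frac{1+x}{\Delta_n^{1/3}}\Big)\Big), \tag{2.2}$$

$$P\{\chi_N^2<N-x\sigma_N\}=\Phi(-x)\Big(1+O\Big(\frac{1+x}{\Delta_n^{1/3}}\Big)\Big). \tag{2.3}$$

The implied constants are absolute. In particular, both relative errors tend to zero if $\Delta_n\to\infty$ and $0\le x=x_N=o(\Delta_n^{1/3})$.

**Corollary 2.1.** If $Np_{\min}$ is bounded away from zero, both relative errors tend to zero for $x_N\ge0$ with $1+x_N=o\big(N^{1/6}\min(1,\lambda_n^{2/3})\big)$.

**Remark 2.1.** Theorem 2.1 of Mirakhmedov (2016) assumes $p_{\max}\to0$ and $x_N=o\big(\min(\Delta_n^{1/3},n^{1/6},p_{\max}^{-1/4})\big)$, so it is contained in the theorem above. The condition $\Delta_n\to\infty$ is implicit there, since the zone is meant to admit $x_N\to\infty$. It cannot simply be omitted. If $p_m=1/N$ and $N=n^3$, then with probability tending to one no cell is hit twice, so that $\chi_N^2=N-n$ and $P\{\chi_N^2>N\}\to0$.

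**2.2. Likelihood ratio statistic.** Let $\xi_m$ be independent Poisson variables with means $\nu_m=np_m$. With $0\ln0=0$, define

$$H_m=2\Big(\xi_m\ln\frac{\xi_m}{\nu_m}-\xi_m+\nu_m\Big),\qquad \gamma_n=\frac1n\sum_m\operatorname{cov}(H_m,\xi_m),$$

$$A_N=\sum_mEH_m,\qquad B_N^2=\sum_m\operatorname{Var}H_m-n\gamma_n^2 .$$

**Theorem 2.2.** Suppose that $\lambda_n\to\infty$, $p_{\max}\to0$ and, for fixed positive $C_1,C_2$,

$$C_1\le Np_{\min}\le Np_{\max}\le C_2\lambda_n^3. \tag{2.4}$$

Put $\Upsilon_n=\min(N^{1/6},p_{\max}^{-1/2})$. If $0\le x_N=o(\Upsilon_n)$, then

$$P\{\Lambda_N>A_N+x_NB_N\}\sim1-\Phi(x_N),\qquad P\{\Lambda_N<A_N-x_NB_N\}\sim\Phi(-x_N). \tag{2.5}$$

**Corollary 2.2.** Under the same assumptions, (2.5) holds with $N$ and $\sqrt{2N}$ in place of $A_N$ and $B_N$ if and only if

$$(1+x_N)\sqrt N/\lambda_n\to0. \tag{2.6}$$

**Remark 2.2.** Theorem 2.2 of Mirakhmedov (2016) has the same hypotheses, with the smaller quantity $p_{\max}^{-1/4}$ in place of $p_{\max}^{-1/2}$. It uses $N$ and $\sqrt{2N}$ without assuming (2.6), and is therefore false as printed. For example, it fails at $x_N=0$ when $p_m=1/N$ and $\lambda_n\asymp N^{1/4}$.

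## 3. Proofs

**Main Lemma.** For every multinomial distribution and every $k\ge2$,

$$|\mathcal C_k(\chi_N^2)|\le(2k)^{2k}\,\tilde\sigma_N^2\,\nabla_n^{k-2}.$$

**Proof.** Let $X$ be the cell of a single observation, and put $I_m=\mathbf 1\{X=m\}$, $Q=1/p_X\ge1$ and $\bar\eta_m=\eta_m-np_m$. By multilinearity,

$$\mathcal C_k(\chi_N^2)=n^{-k}\sum_{m_1,\dots,m_k}\frac{\mathcal C(\bar\eta_{m_1}^2,\dots,\bar\eta_{m_k}^2)}{p_{m_1}\cdots p_{m_k}}.$$

*The expansion.* Take $k$ disjoint edges, and let $S$ be the set of their $2k$ ends. Give both ends $h$ of the $i$th edge the colour $m(h)=m_i$. For a partition $\pi$ of $S$, glue together the ends in each block. This produces a multigraph $G_\pi$ with $k$ edges and $|\pi|$ vertices.

By (A.2), the joint cumulant above is the sum of $\prod_{b\in\pi}\mathcal C(\bar\eta_{m(h)}:h\in b)$ over all $\pi$ for which $G_\pi$ is connected. A block of size one contributes zero. Any larger block contributes $n\,\mathcal C(I_{m(h)}:h\in b)$, because the observations are independent. Expanding these last cumulants by (A.1) gives

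$$\mathcal C_k(\chi_N^2)=\sum_\pi\sum_{\rho\le\pi}\mu(\rho,\pi)\,n^{|\pi|-k}\,w(\rho). \tag{3.1}$$

Here $G_\pi$ is connected and $\pi$ has no singletons, so $1\le|\pi|\le k$. The partition $\rho$ refines $\pi$, splitting each block $b$ into $j_b$ parts, and

$$\mu(\rho,\pi)=\prod_{b\in\pi}(-1)^{j_b-1}(j_b-1)!,\qquad w(\rho)=\sum_{m_1,\dots,m_k}\frac{\prod_{d\in\rho}E\prod_{h\in d}I_{m(h)}}{p_{m_1}\cdots p_{m_k}}.$$

*The size of a term.* The number of independent cycles of a multigraph is

$$\beta=\#\text{edges}-\#\text{vertices}+\#\text{components}\ \ge 0.$$

The expectation $E\prod_{h\in d}I_{m(h)}$ equals $p_m$ if all ends in $d$ have colour $m$, and is zero if their colours differ. So only colourings that are constant on each component $\Gamma$ of $G_\rho$ contribute to $w(\rho)$. A component of colour $m$ receives a factor $p_m$ for each vertex and $p_m^{-1}$ for each edge. Hence

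$$w(\rho)=\prod_\Gamma\sum_m p_m^{1-\beta(\Gamma)}=\prod_\Gamma EQ^{\beta(\Gamma)}.$$

Gluing two vertices never decreases $\beta$, since it removes one vertex and at most one component. Therefore $\sum_\Gamma\beta(\Gamma)\le\beta(G_\pi)=k-|\pi|+1=:r$. By Lyapunov's inequality $EQ^{\beta(\Gamma)}\le(EQ^r)^{\beta(\Gamma)/r}$. As $EQ^r\ge1$, it follows that $w(\rho)\le EQ^r$, that is,

$$0\le n^{|\pi|-k}w(\rho)\le\sum_m(np_m)^{-(k-|\pi|)}\le\tilde\sigma_N^2\nabla_n^{k-2}. \tag{3.2}$$

The last step uses $0\le k-|\pi|\le k-1$.

*The sum of the coefficients.* For fixed $\rho$, the sum of $|\mu(\rho,\pi)|$ over all $\pi\ge\rho$ equals $|\rho|!$, because it counts the permutations of the blocks of $\rho$ according to their cycles. Next, $\sum_\rho|\rho|!$ counts the ordered partitions of $S$. Each of these is determined by a map $S\to\{1,\dots,2k\}$, so there are at most $(2k)^{2k}$. With (3.1) and (3.2), this proves the lemma. ∎

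**Proof of Theorem 2.1.** Put $W=(\chi_N^2-N)/\sigma_N$. The classical formulas for the mean and variance, which are the cases $k=1,2$ of (3.1), read

$$E\chi_N^2=N-1,\qquad \operatorname{Var}\chi_N^2=\sigma_N^2-2-2(N-1)/n.$$

By (2.1), $|EW|\le1/\Delta_n$ and $|\operatorname{Var}W-1|\le4\nabla_n/\sigma_N^2\le4/\Delta_n$. For $k\ge3$ we have $k^k\le e^kk!$ and $k\le3(k-2)$, so the Main Lemma gives

$$|\mathcal C_k(W)|\le(k!)^2(2e)^{2k}\,\frac{\tilde\sigma_N^2}{\sigma_N^2}\Big(\frac{\nabla_n}{\sigma_N}\Big)^{k-2}\le(k!)^2\Big(\frac{(2e)^6}{\Delta_n}\Big)^{k-2}.$$

Apply Assertion 3 to $W$ and to $-W$, with $\Delta=(2e)^{-6}\Delta_n$. ∎

**Proof of Corollary 2.1.** By (2.1), $\Delta_n\ge c\sqrt N/\nabla_n^2$, and here $\nabla_n=O(\max(1,\lambda_n^{-1}))$. ∎

The rest of this section concerns $\Lambda_N$ only. Constants may now depend on $C_1$ and $C_2$, and $n$ is large.

**Proof of Theorem 2.2.** We verify the hypothesis of Assertion 2. The conditioning on a Poisson total and the linear correction used below are standard; see Morris (1975) and Mirakhmedov (2016).

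*Moments.* Put $Z_m=(\xi_m-\nu_m)/\sqrt{\nu_m}$, and note that $\nu_m\ge C_1\lambda_n\to\infty$. We have $H_m\ge0$ and $Ee^{\pm Z_m}\le e$, and Chernoff's bound on each side of the mean gives $P\{H_m>y\}\le2e^{-y/2}$. Taylor's formula for $(1+y)\ln(1+y)$, whose remainder is $O(|y|^5)$ on all of $[-1,\infty)$, gives

$$H_m=Z_m^2-\frac{Z_m^3}{3\sqrt{\nu_m}}+\frac{Z_m^4}{6\nu_m}+O\big(|Z_m|^5\nu_m^{-3/2}\big).$$

Since $EZ_m^3=\nu_m^{-1/2}$, $EZ_m^4=3+\nu_m^{-1}$ and $EZ_m^5=O(\nu_m^{-1/2})$, we find

$$EH_m=1+\frac1{6\nu_m}+O(\nu_m^{-3/2}),\quad \operatorname{Var}H_m=2+O(\nu_m^{-1}),\quad \operatorname{cov}(H_m,\xi_m)=O(\nu_m^{-1}).$$

Also $\sum_m\nu_m^{-1}\asymp N/\lambda_n$. Hence

$$0<A_N-N\asymp N/\lambda_n,\qquad \gamma_n=O(\lambda_n^{-2}),\qquad B_N^2=2N\big(1+O(\lambda_n^{-1})\big). \tag{3.3}$$

Let $Y_m=H_m-EH_m-\gamma_n\sqrt{\nu_m}Z_m$. By (2.4), $\gamma_n\sqrt{\nu_m}=O(1)$. Thus

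$$Ee^{c(|Y_m|+|Z_m|)}\le C,\qquad \sum_mEY_m^2=B_N^2,\qquad \sum_m\sqrt{\nu_m}\,EY_mZ_m=0. \tag{3.4}$$

*The generating function.* Put $W=(\Lambda_N-A_N)/B_N$ and $R=\varepsilon\Upsilon_n$, with $\varepsilon\in(0,1)$ to be chosen. For complex $|z|\le R$ let $t=z/B_N$, so that $N|t|^2=O(R^2)$ and $N|t|^3=O(1)$. Define

$$u_m=\theta\sqrt{\nu_m},\qquad \varphi_m(\theta)=Ee^{tY_m+iu_mZ_m}.$$

The event $\sum_m\xi_m=n$ has probability at least $c/\sqrt n$. Conditionally on it, $\sum_mY_m$ has the law of $\Lambda_N-A_N$. Fourier inversion therefore gives

$$|Ee^{zW}|\le C\sqrt n\int_{-\pi}^{\pi}\prod_m|\varphi_m(\theta)|\,d\theta. \tag{3.5}$$

Fix a small $\delta\in(0,1)$. For $|u_m|\le\delta$, the first bound in (3.4) yields

$$\ln\varphi_m=\tfrac12E(tY_m+iu_mZ_m)^2+O(|t|^3+|u_m|^3). \tag{3.6}$$

If $np_{\max}\theta^2\le\delta^2$, this holds for every $m$. Summing and using (3.4) gives $\prod_m|\varphi_m|\le C|e^{z^2/2}|e^{-n\theta^2/4}$. These $\theta$ contribute $O(|e^{z^2/2}|)$ to (3.5).

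For the remaining $\theta$ we use

$$|\varphi_m|\le\exp\{C|t|^2-c\min(1,u_m^2)\}.$$

This follows from (3.6) if $|u_m|\le\delta$, and from $|\varphi_m|\le e^{-2u_m^2/\pi^2}+O(|t|)$ otherwise. Each $\min(1,u_m^2)$ is now at least $\delta^2p_m/p_{\max}$, and also at least $c\min(1,n\theta^2/N)$. Hence

$$\prod_m|\varphi_m|\le\begin{cases}\exp\{CR^2-c/p_{\max}-cn\theta^2\},&n\theta^2\le N,\\ \exp\{CR^2-cN\}\,|\varphi_1\varphi_2|,&n\theta^2>N.\end{cases}$$

By Parseval's identity,

$$\int_{-\pi}^\pi|\varphi_m|^2d\theta\le2\pi\max_jP\{\xi_m=j\}\,E|e^{2tY_m}|=O\big(\sqrt{N/n}\big),$$

and the same bound holds for $\int|\varphi_1\varphi_2|\,d\theta$. So the remaining $\theta$ contribute $O(\exp\{CR^2-c\Upsilon_n^2\})$ to (3.5). For small fixed $\varepsilon$ this is $O(e^{-R^2/2})=O(|e^{z^2/2}|)$. Assertion 2, applied to $W$ and to $-W$, gives (2.5). ∎

**Proof of Corollary 2.2.** By (3.3),

$$N\pm x_N\sqrt{2N}=A_N+(\pm x_N-d_\pm)B_N,\qquad 0<d_\pm\asymp\sqrt N/\lambda_n .$$

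Theorem 2.2 implies that $W$ is asymptotically normal, so (2.5) extends to arguments in $[-1,0]$. For $y\ge-1$, the derivative of $-\ln(1-\Phi(y))$ is of exact order $1+|y|$. Under (2.6), the shifts $d_\pm$ therefore change the normal tails by a factor $1+o(1)$.

If (2.6) fails, then $d_+\ge a/(1+x_N)$ along a subsequence, for some $a\in(0,1)$. Along it,

$$P\{W>x_N-d_+\}\ge P\{W>x_N-a/(1+x_N)\}\ge(1+ca)(1-\Phi(x_N)).\qquad∎$$

## Appendix

All random variables below are real and bounded.

**Assertion 1** (Leonov and Shiryaev, 1959; see also Peccati and Taqqu, 2011, Ch. 3). For variables $X_h$ indexed by a finite set $S$,

$$\mathcal C(X_h:h\in S)=\sum_\rho(-1)^{|\rho|-1}(|\rho|-1)!\prod_{d\in\rho}E\prod_{h\in d}X_h, \tag{A.1}$$

where $\rho$ runs over all partitions of $S$. If $S_1,\dots,S_k$ is a partition of $S$, then

$$\mathcal C\Big(\prod_{h\in S_1}X_h,\dots,\prod_{h\in S_k}X_h\Big)=\sum_\pi\prod_{b\in\pi}\mathcal C(X_h:h\in b). \tag{A.2}$$

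Here $\pi$ runs over the partitions of $S$ for which no nonempty proper subset of $S$ is both a union of blocks of $\pi$ and a union of sets $S_i$.

The next assertion uses Cramér's change of measure, arranged as in the theory of mod-Gaussian convergence (Féray, Méliot and Nikeghbali, 2016).

**Assertion 2.** Let $K,R\ge1$, and suppose that $|Ee^{zW}|\le K|e^{z^2/2}|$ for all complex $|z|\le R$. Then, for $0\le x\le R/(4K)$,

$$P\{W>x\}=(1-\Phi(x))\big(1+O((1+x)/R)\big),$$

with an implied constant depending only on $K$.

**Proof.** Let $\psi(z)=e^{-z^2/2}Ee^{zW}$. By Cauchy's estimate, $|\psi'|\le2K/R$ on $|z|\le R/2$. In particular $|\psi(x)-1|\le2Kx/R\le1/2$.

Let $F$ be the distribution function of $W-x$ under the probability measure with density $e^{xW}/Ee^{xW}$. For $|u|\le T:=R/4$, its characteristic function is

$$f(u)=e^{-u^2/2}\,\psi(x+iu)/\psi(x)=e^{-u^2/2}\big(1+O(|u|/R)\big).$$

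Esseen's smoothing inequality (Feller, 1971, XVI.3) gives

$$\sup|F-\Phi|\le C\int_{-T}^T\frac{|f(u)-e^{-u^2/2}|}{|u|}\,du+\frac CT=O(1/R).$$

Undo the change of measure, and replace $F$ by $\Phi$ using integration by parts:

$$P\{W>x\}=\psi(x)e^{-x^2/2}\int_{(0,\infty)}e^{-xy}\,dF(y)=\psi(x)\big(1-\Phi(x)+O(e^{-x^2/2}/R)\big).$$

Finally, $e^{-x^2/2}\le C(1+x)(1-\Phi(x))$. ∎

The last assertion is essentially a case of the lemma of Rudzkis, Saulis and Statulevičius (1978); Döring, Jansen and Schubert (2022) give a full account. The idea of cutting the cumulant series at order about $\Delta^{2/3}$ comes from there. Truncating the variable as well reduces the matter to Assertion 2.

**Assertion 3.** Let $\Delta>0$, and suppose that

$$|EW|\le\Delta^{-1},\qquad|\operatorname{Var}W-1|\le\Delta^{-1},\qquad|\mathcal C_k(W)|\le(k!)^2\Delta^{2-k}\quad(k\ge3).$$

Then, with absolute constants, for $x\ge0$ and $1+x\le c\Delta^{1/3}$,

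$$P\{W>x\}=(1-\Phi(x))\big(1+O((1+x)\Delta^{-1/3})\big).$$

**Proof.** By taking $c$ small we may assume that $\Delta$ is large. Let $s$ be the largest even integer with $s^{3/2}\le\Delta/2$, and put

$$r=\sqrt s\asymp\Delta^{1/3},\qquad L(z)=\sum_{k=1}^s\mathcal C_k(W)\frac{z^k}{k!},\qquad e^{L(z)}=\sum_{k\ge0}a_kz^k .$$

The numbers $k!\,\Delta^{2-k}r^k$, $3\le k\le s$, start at no more than $3$ and have successive ratios at most $1/2$. Hence $L(z)=z^2/2+O(1)$ for $|z|\le r$, and Cauchy's estimate gives $|a_k|\le Ce^{s/2}r^{-k}$.

By the definition of cumulants, $a_k=EW^k/k!$ for $k\le s$. Since $s!\le Ce^{-s/2}r^{2s}$, we obtain $EW^s\le Cr^s$. Thus $V=|W|/(er)$ satisfies

$$P\{V>1\}\le EV^s\le Ce^{-s}.$$

For $|z|\le r/6$ we have

$$\Big|e^{zW}\mathbf 1\{V\le1\}-\sum_{k<s}\frac{(zW)^k}{k!}\Big|\le V^se^{er|z|}\le V^se^{s/2}.$$

Indeed, the difference consists of the terms of the exponential series with $k\ge s$ when $V\le1$, and of those with $k<s$ when $V>1$. In both cases $V^k\le V^s$.

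Take expectations, and note that $\sum_{k\ge s}|a_kz^k|\le Ce^{s/2}6^{-s}\le Ce^{-s/2}$. This yields

$$Ee^{zW}\mathbf 1\{V\le1\}=e^{L(z)}+O(e^{-s/2})=O\big(|e^{z^2/2}|\big).$$

So Assertion 2 applies to the law of $W$ given $V\le1$, with $R=r/6$ and an absolute $K$. Removing the conditioning changes a probability by $O(e^{-s})$, which is $O((1-\Phi(x))/r)$ for $0\le x\le r$. ∎
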